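# Local Extensions of Karger's Algorithm: How Far They Must Look to Find Minimum s-t-Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Karger's algorithm finds global minimum cuts by contracting random edges. Jenner, Fita Sanmartín and Hamprecht showed that it cannot be adapted to find $s$-$t$-mincuts or normalized cuts efficiently if the score of an edge depends only on its immediate neighborhood and on global properties of the graph. We extend their theorem from radius 1 to every radius $r=o(\sqrt n/\log n)$. For each $r$, we construct graphs on $n$ vertices on which every contraction algorithm of radius $r$ succeeds with probability at most $O(r)\exp(-\Omega(n/(r^2\log 2r)))$. This holds for both problems, even if a small relative error is allowed. For $s$-$t$-mincuts, the range of radii is optimal up to a logarithmic factor: we show that a contraction algorithm of radius $O(\sqrt n)$ can succeed with probability 1 on every weighted graph.

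## 1. Introduction

Random contraction is one of the simplest ways to compute a graph cut. Karger's algorithm [6, 7] returns any given global minimum cut of an $n$-vertex graph with probability at least $\binom n2^{-1}$, so polynomially many runs suffice. Applications such as image segmentation often call for $s$-$t$-mincuts or normalized cuts [11] instead. One may hope to obtain these by choosing the contraction probabilities more carefully.

Jenner, Fita Sanmartín and Hamprecht [5] ruled this out for two classes of algorithms, which they call continuous and local. A local algorithm may use any property of the graph as a whole, but it can tell two edges apart only by their immediate neighborhoods. Their hard instance for this class consists of many pieces of constant size between $s$ and $t$. The argument therefore stops working at a constant radius, once an edge can see its entire piece. They ask whether their result extends to a wider class of algorithms.

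We determine, up to a logarithmic factor, the radius to which it extends. In Section 3, we show that polynomially many runs are insufficient for every radius $r=o(\sqrt n/\log n)$, both for $s$-$t$-mincuts and for normalized cuts. In Section 4, we show that radius $2\lceil\sqrt{2n}\rceil+1$ suffices to find an $s$-$t$-mincut in a single run. The appendices contain the full proofs.

**Related work.** The closest work is [5], and we know of no later strengthening of its impossibility results. From it we take the framework, the use of parallel "bands" of several types, and the idea of examining the first contraction in each band. Our bands contain pairs of paths that can be exchanged locally, a device in the spirit of Cai, Fürer and Immerman [2]. Indistinguishability arguments for networks without identifiers go back to Angluin [1].

Predicted or learned edge scores have been used to guide contraction for global minimum cuts [10] and minimum $k$-cuts [9]. Lower bounds for cut problems are also known for distributed algorithms [3] and graph neural networks [8]. Those bounds rest on limited message size or width. Our model limits neither, and the obstacle is the symmetry between edges.

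## 2. Background

Graphs $G=(V,E,w)$ are finite, undirected and connected, with weights $w_e\ge0$. Distances count edges and ignore weights. We write $w(A,B)=\sum_{a\in A,b\in B}w_{ab}$ and $\operatorname{vol}(A)=w(A,V)$.

**Cuts.** A cut is a partition $(A,B)$ of $V$ into two non-empty sets. Its cost is $w(A,B)$, and its cut set consists of the edges between $A$ and $B$. An *$s$-$t$-graph* has two distinguished vertices $s\ne t$, the *terminals*. An *$s$-$t$-mincut* is a cheapest cut separating them. A *normalized cut* is a cut that minimizes

$$\operatorname{ncut}(A,B)=\frac{w(A,B)}{\operatorname{vol}(A)}+\frac{w(A,B)}{\operatorname{vol}(B)}.$$

**Flows.** We use the max-flow min-cut theorem [4] in the following form. If an $s$-$t$-mincut costs $\lambda$, then there are simple $s$-$t$-paths $P$ with values $\varphi_P>0$ such that $\sum_P\varphi_P=\lambda$ and $\sum_{P\ni e}\varphi_P\le w_e$ for every edge $e$.

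### 2.1. Contraction algorithms

Contracting an edge merges its endpoints, deletes the resulting loop and combines parallel edges by adding their weights. A vertex containing a terminal keeps that terminal's name.

A *general contraction algorithm* [5] assigns non-negative scores, not all zero, to the edges of the current graph. It contracts an edge drawn with probability proportional to its score, and repeats until two vertices are left. These define a cut, which is evaluated in the input graph. Karger's algorithm uses the weights as scores.

The algorithm is *local* if the score of an edge is a function of the current graph and of the isomorphism type of the subgraph induced by the neighbors of the edge's endpoints. The result we improve is the following.

**Theorem 1** ([5, Theorem 3]). *On a suitable family of $n$-vertex instances, every local contraction algorithm returns an $s$-$t$-mincut with probability $e^{-\Omega(n)}$. The same holds for normalized cuts.*

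## 3. Impossibility results

We first let the algorithm look further.

**Definition 1.** The *$r$-neighborhood* $N_r(e)$ of an edge $e$ is the weighted subgraph induced by all vertices within distance $r$ of an endpoint of $e$. The edge $e$ is marked, and so are $s$ and $t$ if they are present. We identify two neighborhoods if they are related by an isomorphism that preserves the weights and each mark.

**Definition 2.** A general contraction algorithm is *$r$-local* if its scores have the form $\mathcal W(N_r(e),G)$, where $G$ is the current graph. It is *strictly $r$-local* if they have the form $\mathcal W(N_r(e))$.

Every local algorithm in the sense of [5] is 1-local. The function $\mathcal W$ need not be continuous or efficiently computable. For example, scores from a message-passing network with $d$ layers are $(d+1)$-local, for any width and even with global pooling, provided that its inputs are only weights, degrees and terminal marks.

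**Theorem 2.** *For all integers $r,q\ge1$, there is an $s$-$t$-graph $G_{r,q}$ with $n=\Theta(qr^2\log 2r)$ vertices and positive integer weights of size $O(r\log^2 2r)$ on which every $r$-local contraction algorithm returns an $s$-$t$-mincut with probability at most*

$$300\,r\,e^{-q/8}=300\,r\exp\left(-\Theta\left(\frac{n}{r^2\log 2r}\right)\right).$$

*The same bound holds for normalized cuts. For both problems, it also bounds the probability of returning a solution within a factor $1+\varepsilon_r$ of the optimum, where $\varepsilon_r=\Theta(1/(r^2\log^3 2r))$.*

All implied constants are absolute. The case $r=1$ gives Theorem 1, and the bound is exponentially small for every fixed $r$. The radius may also grow with the graph. Choosing the largest $q$ for which $G_{r,q}$ has at most $n$ vertices gives the following.

**Corollary 3.** *If $r=o(\sqrt n/\log n)$, there are instances of both problems with at most $n$ vertices on which every $r$-local contraction algorithm succeeds with probability $n^{-\omega(1)}$. If $r\le n^{1/2-\beta}$ for a fixed $0<\beta<1/2$, this probability is $\exp(-\Omega(n^{2\beta}/\log n))$.*

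For radius 1 and $s$-$t$-cuts, [5, Corollary 4] states hardness for a larger approximation factor, namely any factor below 2. We neither use nor extend that statement. No approximation bound for normalized cuts is given in [5].

To describe the idea of the proof, consider many parallel bands between $s$ and $t$. We want all bands to look alike up to radius $r$, and we want every edge position to belong to the minimum cut in some type of band. The first contraction in a band is then always a gamble. To reach radii close to $\sqrt n$, this has to be achieved with only $O(r)$ types, each with nearly linearly many vertices in $r$.

Our band has three groups of $O(\log 2r)$ heavy paths of length $O(r)$, which we call wires. In one group, the wires connect $s$ to $t$ and must be cut. In the other two, each wire returns to the terminal it started from, and so stores one bit. Light edges between the groups turn these bits into the address at which the first group is cut.

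The type of a band determines only which wire ends are attached to which terminal. Far from the terminals, this cannot be seen. Close to the terminals, it is hidden because the wires come in pairs that are interchangeable there. A potential function then shows that mistakes accumulate, however the algorithm adapts its scores. The details are in Appendix A.

## 4. Contraction algorithms with a large radius

The bound in Theorem 2 becomes trivial as $r$ approaches $\sqrt n$. No other construction can go substantially further.

**Theorem 4.** *Let $R\ge3$ be an integer and let $r\ge 2R+1$.*

1. *There is an $r$-local contraction algorithm that returns an $s$-$t$-mincut with probability 1 on every $s$-$t$-graph with $n\le R^2/2$ vertices.*
2. *There is a strictly $r$-local contraction algorithm that returns an $s$-$t$-mincut with probability at least $(1-1/R)^{n-2}$ on every $s$-$t$-graph with $n$ vertices.*

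Both algorithms solve cut or flow problems to compute their scores. Their purpose is to mark the limit of impossibility results in this model. The second part shows that the rate $e^{-\Omega(n)}$ of Theorem 1 cannot persist for any radius that tends to infinity.

The proof averages a maximum flow over the symmetries of the ball of radius $R$ around $s$. Unless the ball already determines a mincut, this yields a path out of the ball with the following property: the fractions of cut edges in the symmetry classes along the path sum to at most 1. On the other hand, a class that spans $h$ vertices and contains a cut edge has a fraction larger than $1/h$. If every class along the path contained a cut edge, the graph would need more than $R^2/2$ vertices. The details are in Appendix B.

Together with Corollary 3, this locates the threshold.

**Corollary 5.** *Fix $d>0$. Let $r^*(n)$ be the smallest radius at which some $r$-local contraction algorithm finds an $s$-$t$-mincut with probability at least $n^{-d}$ on all $s$-$t$-graphs with at most $n$ vertices. Then*

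$$\Omega_d\left(\frac{\sqrt n}{\log n}\right)\le r^*(n)\le 2\lceil\sqrt{2n}\rceil+1.$$

## 5. Conclusion

The failure of local contraction algorithms persists up to a radius of nearly $\sqrt n$, and for $s$-$t$-mincuts it ends there.

Some questions remain open. Below the threshold, we have bounded the best worst-case success probability only between $\exp(-O(n/r))$ and $O(r)\exp(-\Omega(n/(r^2\log 2r)))$. Our hard instances use weights, and the threshold for unweighted graphs may be smaller. We have also not proved an analogue of Theorem 4 for normalized cuts.

# Appendix

## A. Proofs of the impossibility results

We construct $G_{r,q}$, determine its minimum cut and show that its bands cannot be told apart. We then prove Theorem 2 for $s$-$t$-mincuts and deduce the version for normalized cuts.

### A.1. The construction

Set

$$k=\lceil\log_2(12r+13)\rceil,\qquad K=2^k,\qquad L=K-1,\qquad D=2r+2,\qquad M=100k^2L.$$

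Then $k\ge5$, $K\le50r$ and $\ell:=\lfloor L/3\rfloor\ge2D$. We identify $s$ with $+1$ and $t$ with $-1$. An $s$-$t$-cut is then a labeling of the vertices by $\pm1$.

Enumerate the vectors of $\{\pm1\}^k$ as $c(0),\dots,c(L)$ in such a way that $c(2j+1)=-c(2j)$ for $0\le j<K/2$.

**Layers and zones.** A band has the $6kL$ vertices

$$(g,i,\sigma,a),\qquad g\in\{0,1,2\},\quad i\in\{1,\dots,k\},\quad\sigma\in\{\pm1\},\quad a\in\mathbb Z_L.$$

We call $g$ the *group* and $a$ the *layer* of such a vertex. Its *position* $x_g(a)\in\{1,\dots,L\}$ is defined by $x_g(a)\equiv a-g\ell\pmod L$. Put

$$\delta_g(a)=\min\{x_g(a),\,L+1-x_g(a)\}.$$

This changes by at most 1 between cyclically consecutive layers. The *zone* of group $g$ is

$$Z_g=\{a:\delta_g(a)\le D\}=\{g\ell-D+1,\dots,g\ell+D\}.$$

The three zones are disjoint, because $\ell\ge2D$ and $L\ge3\ell$.

**Wires.** The *wire* $(g,i,\sigma)$ is the path through the vertices $(g,i,\sigma,a)$ in order of position. It is extended by a terminal at position $0$, its *start*, and a terminal at position $L+1$, its *finish*. For $0\le j\le L$, its edge number $j$ joins positions $j$ and $j+1$. All wire edges have weight $M$.

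**Types.** The terminals used depend on the *type* of the band,

$$\tau=(p,z,\omega)\in\{0,1,2\}\times\{\pm1\}^k\times\{\pm1\}.$$

- Group $p$ is *active*. The wire $(p,i,\sigma)$ starts at $\omega\sigma$ and finishes at $-\omega\sigma$.
- Each group $g\ne p$ is *passive*. The wire $(g,i,\sigma)$ starts and finishes at $\sigma z_i$.

**Rungs.** For each group $g$ and layer $a$, fix a group $d(g,a)\ne g$ whose zone does not contain $a$. This is possible because the zones are disjoint. With $x=x_g(a)$, let

$$\theta_{h\to g}(i,a)=\begin{cases}\tfrac12\big(c_i(x)-c_i(x-1)\big)&\text{if }h=d(g,a),\\[2pt]0&\text{otherwise.}\end{cases}$$

Any two vertices $(g,i,\sigma,a)$ and $(h,i',\sigma',a)$ in the same layer with $g\ne h$ are joined by a *rung* of weight

$$3+\sigma'\,\theta_{h\to g}(i',a)+\sigma\,\theta_{g\to h}(i,a)\in\{1,\dots,5\}.\tag{1}$$

There are $12k^2L$ rungs, so their total weight is less than $M$. Two properties will be important:

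- The *core* of a band, meaning the band without its edges to the terminals, does not depend on the type.
- If $a\in Z_g$, then $\theta_{g\to h}(i,a)=0$, so the weight (1) does not depend on $\sigma$.

The graph $G_{r,q}$ consists of $2q$ bands of each of the $6K$ types, all attached to the same $s$ and $t$. It has $b=12qK$ bands and $n=2+72qkKL=\Theta(qr^2\log 2r)$ vertices. We set

$$\varepsilon_r=\frac1{120K(2k+1)M}.$$

### A.2. The minimum cut

**Lemma 6.** *A band of type $(p,z,\omega)$, together with the terminals, has a unique $s$-$t$-mincut. It costs less than $(2k+1)M$ and cuts no passive wire. It cuts an active wire with start $\eta$ exactly once, at the edge $j$ with $c(j)=\eta z$.*

*Proof.* Each of the $2k$ active wires must be cut. Cutting each of them once and no passive wire costs less than $(2k+1)M$. So every mincut has this form, and it gives the passive wire $(h,i',\sigma')$ the label $\sigma'z_{i'}$.

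The cost of the rungs between passive groups is now fixed. There are no rungs within the active group, so each active wire can be optimized separately.

Write $y_v$ for the label of $v$. A rung $uv$ contributes $w_{uv}(1-y_uy_v)/2$ to the cost. Let $u$ be an active vertex in layer $a$ and position $x$. When we sum over its rungs, the first and third terms of (1) cancel between $\sigma'=1$ and $\sigma'=-1$. This leaves

$$\sum_{\text{rungs }uv}w_{uv}y_v=2\sum_{h\ne p}\sum_{i'=1}^k\theta_{h\to p}(i',a)\,z_{i'}=\langle z,\,c(x)-c(x-1)\rangle.$$

If a wire with start $\eta$ is cut at edge $j$, its positions $x\le j$ have label $\eta$ and the others have label $-\eta$. The sum over positions telescopes. Up to a term independent of $j$, the rungs of this wire therefore cost

$$-\frac\eta2\Big(\langle z,c(j)-c(0)\rangle-\langle z,c(L)-c(j)\rangle\Big)=-\langle\eta z,c(j)\rangle+\frac\eta2\langle z,c(0)+c(L)\rangle.$$

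The unique minimizer is the $j$ with $c(j)=\eta z$. ∎

The cost of an $s$-$t$-cut is the sum of its costs in the bands. Hence $G_{r,q}$ has a unique $s$-$t$-mincut. Denote its cut set by $C$ and its cost by $\lambda$. Then

$$\lambda\le b(2k+1)M\qquad\text{and}\qquad\varepsilon_r\lambda\le q/10.\tag{2}$$

### A.3. Indistinguishable edges

Following [5], we call a band *untouched* if none of its vertices has taken part in a contraction. The terminals do not count as vertices of a band. As long as $s$ and $t$ have not been merged, an untouched band retains all its edges and weights.

**Lemma 7.** *Let $G'$ arise from $G_{r,q}$ by contractions that do not merge $s$ and $t$. The edges of the untouched bands can be partitioned into classes with the following properties.*

1. *Each class contains exactly one edge of each untouched band.*
2. *All edges of a class have isomorphic $r$-neighborhoods in $G'$.*
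3. *For each class there is a type such that all edges of the class in bands of that type belong to $C$.*

*Proof.* For each type $\tau$, define a permutation $\pi_\tau$ of the band's vertices. If $a\in Z_g$, it maps $(g,i,\sigma,a)$ to $(g,i,\hat\sigma,a)$, where $\hat\sigma$ is the terminal at the nearer end of the wire $(g,i,\sigma)$. It fixes all other vertices and the terminals.

The wires $(g,i,+1)$ and $(g,i,-1)$ have opposite starts and opposite finishes. So on positions $1,\dots,D$, the map $\pi_\tau$ either fixes both wires or exchanges them. The same holds on positions $L-D+1,\dots,L$. No wire edge joins these two ranges, and such an exchange preserves rung weights. Consequently:

$(*)$ The map $\pi_\tau$ sends the part of the band in the layers $Z_g$, including its edges to the terminals, isomorphically onto a weighted graph that does not depend on $\tau$.

Explicitly, this graph is the core restricted to $Z_g$, with both ends of each wire $(g,i,\sigma)$ attached to the terminal $\sigma$.

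Call an edge *near $g$* if it has a non-terminal endpoint in a layer with $\delta_g\le r$. All its non-terminal endpoints then satisfy $\delta_g\le r+1$ and lie in $Z_g$. Call an edge *far* if it is near no group. Far edges belong to the core.

The *name* of an edge $e$ in a band of type $\tau$ is $e$ itself if $e$ is far, and $\pi_\tau(e)$ otherwise. A class consists of all edges of untouched bands with a given name.

*Property 1.* The map $\pi_\tau$ preserves layers. By $(*)$, the same names therefore occur in every band, each exactly once.

*Property 2.* Let $\delta=\min_g\delta_g$ on the vertices of a band, and let $\delta=0$ on the terminals. This function changes by at most 1 along each edge of the band. So a vertex $v$ of an untouched band has distance at least $\delta(v)$ from both terminals in $G'$.

The endpoints of a far edge have $\delta\ge r+1$. Its $r$-neighborhood is thus the same as in the core, which does not depend on the type.

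Now let $e$ and $e'$ be edges near $g$ with the same name, in two different untouched bands. Let $\Psi$ exchange the $Z_g$-parts of these bands, matching vertices that have the same image under the respective maps $\pi_\tau$. Let $\Psi$ fix all other vertices of $G'$.

Let $Y$ be the set of vertices of the two bands in layers with $\delta_g\in\{D,D+1\}$. Then $\Psi(Y)=Y$, and every edge between a $Z_g$-part and the rest of its band has both endpoints in $Y$. By $(*)$, $\Psi$ is a weight-preserving automorphism of $G'-Y$. It fixes $s$ and $t$ and sends $e$ to $e'$.

It remains to check that $Y$ has distance greater than $r$ from $e$ and $e'$. A path from one of their endpoints to $Y$ that avoids the terminals stays in one band, so its length is at least $D-(r+1)=r+1$. Next, every layer of $Y$ lies in or next to $Z_g$, and $\delta_h\ge D+1$ on $Z_g$ for $h\ne g$. Hence $\delta\ge D$ on $Y$, and a path from a terminal to $Y$ has length at least $D>r$. Therefore $\Psi$ maps $N_r(e)$ isomorphically onto $N_r(e')$.

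*Property 3.* First consider the name of a wire edge with number $j$ in group $g$. Among the types $(g,z,+1)$, the attachments of group $g$ do not depend on $z$. In all these types, the name therefore denotes edge $j$ of the same wire, with the same start $\eta$. By Lemma 6, this edge is cut when $z=\eta\,c(j)$.

Next consider the name of a rung in layer $a$. It joins two different groups, so one of them, say $g$, satisfies $a\notin Z_g$. Let $u=(g,i,\sigma,a)$ be the endpoint in that group, and let $x$ be its position. Put $z=c(0)$ if $x\ge2$, and $z=c(L)$ if $x=1$.

The two types $(g,z,\omega)$ with $\omega=\pm1$ differ only in the attachments of group $g$. Their maps $\pi_\tau$ thus agree on layer $a$, and the name denotes the same rung in both. Its other endpoint is passive and has the same label in both mincuts. For $u$, Lemma 6 gives the following.

- If $x\ge2$, then $\{z,-z\}=\{c(0),c(1)\}$. The wire is cut at edge $0$ or $1$, so $u$ has label $-\omega\sigma$.
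- If $x=1$, then $\{z,-z\}=\{c(L-1),c(L)\}$. The wire is cut at edge $L-1$ or $L$, so $u$ has label $\omega\sigma$.

In either case the label of $u$ changes with $\omega$. The rung is therefore cut in one of the two types. ∎

### A.4. The success probability

*Proof of Theorem 2 for $s$-$t$-mincuts.* Run any $r$-local contraction algorithm on $G_{r,q}$. At a given time, let $m_\tau$ be the number of untouched bands of type $\tau$. Let $X$ be the number of touched bands whose first contracted edge was in $C$. Define

$$\Phi=\left(\frac25\right)^{X}\sum_\tau\left(\frac45\right)^{m_\tau}.$$

We freeze $\Phi$ as soon as some $m_\tau$ has dropped to $q$. If $s$ and $t$ are merged before that, we set $\Phi=0$ from then on. Initially, $\Phi=6K(4/5)^{2q}$.

We claim that $\Phi$ is a supermartingale. Consider a step before either stopping event, so that $q<m_\tau\le2q$ for all $\tau$. Contracting an edge outside the untouched bands does not increase $\Phi$.

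Otherwise, condition on the class from Lemma 7 that contains the chosen edge. All edges of the class have the same score, so the band being touched is uniform among the untouched bands. It has type $\tau$ with probability $m_\tau/m$, where $m=\sum_\tau m_\tau$. Let $\tau_0$ be the type given by property 3.

- If $\tau\ne\tau_0$, then $\Phi$ increases by at most $\frac14(2/5)^X(4/5)^{m_\tau}$.
- If $\tau=\tau_0$, then $X$ increases by 1, and the new value is at most $\frac25\cdot\frac54\,\Phi=\Phi/2$.

The expected change is thus at most

$$\frac1m\left(2q\cdot\frac\Phi4-m_{\tau_0}\cdot\frac\Phi2\right)\le0,$$

which proves the claim.

Suppose that the output is an $s$-$t$-cut of cost at most $(1+\varepsilon_r)\lambda$. Then the terminals are never merged and every band is eventually touched, so $\Phi$ is frozen at some point. In each band counted by $X$, the output differs from the unique mincut. Since the weights are integers, each such band adds at least 1 to the cost. By (2), $X\le q/10$.

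The final value of $\Phi$ is therefore at least $(2/5)^{q/10}(4/5)^q$. By Markov's inequality, this has probability at most

$$6K\left(\frac45\right)^q\left(\frac52\right)^{q/10}\le300\,r\,e^{-q/8},$$

where we used $K\le50r$ and $\ln\frac54-\frac1{10}\ln\frac52>0.13$. ∎

*Proof of Theorem 2 for normalized cuts.* The preceding proof also applies to algorithms that are not given the terminals, because an isomorphism of neighborhoods remains one when the terminal marks are removed. It therefore suffices to show that every cut whose ncut value is within a factor $1+\varepsilon_r$ of the optimum separates $s$ from $t$ and costs at most $(1+\varepsilon_r)\lambda$.

Every cut satisfies

$$\operatorname{ncut}(A,B)=\frac{w(A,B)\operatorname{vol}(V)}{\operatorname{vol}(A)\operatorname{vol}(B)}\ge\frac{4\,w(A,B)}{\operatorname{vol}(V)},\tag{3}$$

with equality if the two sides have the same volume.

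Exchanging $s$ and $t$ turns a band of type $(p,z,\omega)$ into one of type $(p,-z,-\omega)$. So $G_{r,q}$ has an automorphism that exchanges the terminals. It must exchange the two sides of the unique $s$-$t$-mincut, which therefore have equal volume. The ncut value of this cut is thus $\nu:=4\lambda/\operatorname{vol}(V)$.

Each band has $6kK$ wire edges, so $\operatorname{vol}(V)\ge12bkKM$. With (2) and $k\ge5$, we get

$$\nu\le\frac{2k+1}{3kK}\le\frac{11}{15K}.$$

Now take a cut with a side $U$ that contains neither terminal, and suppose that $U$ meets $u\ge1$ wires. Each of these wires has at least two edges leaving $U$, so the cut costs at least $2uM$. Every non-terminal vertex has two wire edges and $4k$ rungs, so

$$\operatorname{vol}(U)\le uL(2M+20k)\le2uMK.$$

The ncut value of this cut is at least $1/K\ge\frac{15}{11}\nu>(1+\varepsilon_r)\nu$.

By (3), every cut separating $s$ from $t$ has ncut value at least $\nu$. Hence $\nu$ is the optimum. A cut with ncut value at most $(1+\varepsilon_r)\nu$ must separate the terminals, and by (3) it costs at most $(1+\varepsilon_r)\lambda$. ∎

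## B. Proofs for contraction algorithms with a large radius

Let $G$ be the current graph, with at least three vertices and $s\ne t$. Let $\lambda$ be the cost of its $s$-$t$-mincuts. Call an edge *safe* if some $s$-$t$-mincut does not cut it. Contracting a safe edge keeps the terminals distinct and preserves $\lambda$. A run in which every contracted edge is safe at the time therefore returns an $s$-$t$-mincut of the input.

Let $V_j$ be the set of vertices at distance $j$ from $s$, and let $B=V_0\cup\dots\cup V_R$. An edge is *inner* if both its endpoints are in $B$.

Form $H$ by merging all vertices outside $B$, if there are any, into a single vertex $o$. If $t\notin B$, then $o$ plays the role of $t$. Let $\Gamma$ be the group of weight-preserving automorphisms of $H$ that fix $s$, $t$ and, if it exists, $o$. This group preserves each of $V_0,\dots,V_R$ and acts on the inner edges.

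**Lemma 8.** *For $r\ge2R+1$, the neighborhood $N_r(e)$ determines whether $e$ is inner. If it is, $N_r(e)$ determines $H$ up to isomorphism, with $s,t,o$ and $e$ marked. In particular, inner edges of $G$ with isomorphic $r$-neighborhoods lie in the same $\Gamma$-orbit.*

*Proof.* The edge $e$ is inner exactly when $N_r(e)$ contains paths of length at most $R$ from both its endpoints to $s$. In that case, $N_r(e)$ contains all of $V_0\cup\dots\cup V_{R+1}$, and distances from $s$ within $N_r(e)$ identify these sets. The weighted subgraph they induce, with its terminal marks, determines $H$. ∎

Fix the cut set $C$ of an $s$-$t$-mincut of $G$. For an inner edge $e$, let

$$\rho(e)=\Pr[\gamma e\in C],\qquad\gamma\text{ uniform in }\Gamma.$$

This is the fraction of the orbit of $e$ that lies in $C$.

Every $s$-$t$-cut of $H$ corresponds to one of $G$ with the same cost, so the mincut cost $\lambda_H$ of $H$ is at least $\lambda$. Fix paths $P$ with values $\varphi_P$ that form a maximum flow in $H$. Call a path *long* if it visits $o$, and *short* otherwise. Let $F$ be the total value of the long paths.

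All neighbors of $o$ lie in $V_R$. On each long path $P$, we can therefore fix an edge $e_j(P)$ between $V_{j-1}$ and $V_j$ for each $j=1,\dots,R$.

**Lemma 9.** *Let $E_0$ be the set of inner edges that are left uncut by at least one $s$-$t$-mincut of $H$. If $F=0$, then $E_0$ is a non-empty, $\Gamma$-invariant set of safe edges. If $F>0$, then*

$$\sum_{P\text{ long}}\frac{\varphi_P}{F}\sum_{j=1}^R\rho\big(e_j(P)\big)\le1.\tag{4}$$

*Proof.* If $F=0$, the flow uses only inner edges and is also a flow in $G$. Thus $\lambda_H=\lambda$, every mincut of $H$ gives a mincut of $G$, and all edges of $E_0$ are safe. The set $E_0$ is $\Gamma$-invariant by its definition.

To see that $E_0$ is non-empty, take a non-terminal vertex $v$ within distance 2 of $s$. It exists because $G$ is connected and has at least three vertices. All edges at $v$ are inner, since $R\ge3$. If a mincut of $H$ cuts all of them, then moving $v$ to the other side gives a mincut that cuts none. So some edge at $v$ belongs to $E_0$.

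Now let $F>0$ and $\gamma\in\Gamma$. The paths $\gamma P$ with values $\varphi_P$ again respect the edge weights. Writing $C'$ for the set of inner edges in $C$, we obtain

$$\sum_P\varphi_P\,|\gamma P\cap C'|\le\sum_{e\in C'}w_e\le\lambda\le\lambda_H=\sum_P\varphi_P.$$

If $P$ is short, then $\gamma P$ is an $s$-$t$-path of inner edges, so it meets $C'$. Subtracting the contribution of the short paths gives

$$\sum_{P\text{ long}}\varphi_P\,|\gamma P\cap C'|\le F.$$

The edges $\gamma e_1(P),\dots,\gamma e_R(P)$ are distinct inner edges of $\gamma P$. Averaging over $\gamma$ proves (4). ∎

*Proof of Theorem 4, part 1.* Give score 1 to each inner edge whose entire $\Gamma$-orbit is safe, and score 0 to all other edges. By Lemma 8, this rule is $r$-local. It contracts only safe edges. Since contractions reduce the number of vertices, we only need to show that an orbit of safe edges exists whenever the current graph has $n\le R^2/2$ vertices.

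If $F=0$, this follows from Lemma 9. Otherwise, (4) yields a long path whose edges $e_j=e_j(P)$ satisfy

$$\sum_{j=1}^R\rho(e_j)\le1.\tag{5}$$

Suppose that $\rho(e_j)>0$ for all $j$. Let $O_j$ be the orbit of $e_j$, and let $T_j\subseteq O_j$ be a maximal forest. All edges of $O_j$ join $V_{j-1}$ to $V_j$. Hence $|T_j|<|V_{j-1}|+|V_j|$, and $\sum_j|T_j|<2n$.

By assumption, $O_j$ contains an edge of $C$. For every $\gamma\in\Gamma$, the set $\gamma T_j$ is a maximal forest in $O_j$, so it contains a path between the endpoints of this edge. That path crosses the cut. Averaging over $\gamma$, as in the standard argument for edge-transitive graphs, gives

$$|T_j|\,\rho(e_j)=\mathbb E_\gamma\,|\gamma T_j\cap C|\ge1.$$

By the Cauchy–Schwarz inequality,

$$\sum_{j=1}^R\rho(e_j)\ge\sum_{j=1}^R\frac1{|T_j|}\ge\frac{R^2}{\sum_j|T_j|}>\frac{R^2}{2n}\ge1.$$

This contradicts (5). So some orbit $O_j$ is disjoint from $C$, and all its edges are safe. ∎

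*Proof of Theorem 4, part 2.* For one representative of each isomorphism class of marked graphs $H$, fix the flow paths and the edges $e_j(P)$ in advance. Define a distribution on the inner edges as follows.

- If $F=0$, choose an edge of $E_0$ uniformly.
- If $F>0$, choose a long path $P$ with probability $\varphi_P/F$. Independently choose $j\in\{1,\dots,R\}$ and $\gamma\in\Gamma$ uniformly, and take the edge $\gamma e_j(P)$.

This distribution is $\Gamma$-invariant. It therefore transfers to any isomorphic copy of $H$ in a way that does not depend on the isomorphism used. Let the score of an inner edge be its probability, and give all other edges score 0. By Lemma 8, the score is a function of $N_r(e)$ alone.

If $F=0$, the chosen edge is safe by Lemma 9. If $F>0$, it lies in $C$ with probability at most $1/R$ by (4). Hence each of the $n-2$ contractions is safe with probability at least $1-1/R$, conditional on all earlier ones being safe. The success probability is at least $(1-1/R)^{n-2}$. ∎
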